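# A short proof of the convergence of a penalty method for box-constrained optimal control in $H^1$

Claude

*Autonomous unpublished manuscript*

In this note, a linear-quadratic elliptic optimal control problem with controls in $H^1(\Omega)$, an $H^1$-regularization term, and pointwise bounds from $L^2(\Omega)$ is revisited. Provided that the state equation is well posed and an admissible control exists, Deng, Mehlitz, and Prüfert showed that the solutions of the quadratically penalized problems converge strongly, along a subsequence, to the optimal solution. Here, this result is derived from the parallelogram law and the completeness of $H^1(\Omega)$, without weak convergence or compactness. The same argument yields existence and uniqueness of the optimal solution, convergence of the entire sequence, and an error bound in terms of the optimal values.

**Keywords:** Control constraints, Optimal control, Penalty method, Strong convexity

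**MSC:** 49J20, 49K20, 49M37, 90C25

## 1 Introduction

For box constraints on controls from $H^1(\Omega)$, separate Lagrange multipliers for the two bounds need not be available. For this reason, Deng et al. [2018] penalize the bounds. Their main result, [Deng et al., 2018, Proposition 4.4], states that a subsequence of the penalized solutions converges in $H^1(\Omega)\times H^1(\Omega)$ to the solution of the constrained problem.

Their proof takes the classical route. Existence of minimizers comes from the direct method. The penalized controls are shown to be bounded, a weakly convergent subsequence is extracted, and a compact embedding is used to pass to the limit in the states. Weak lower semicontinuity gives first the feasibility and then the optimality of the limit. Finally, convergence of the norms turns weak convergence into strong convergence. A similar passage from weak to strong convergence is used for inequality problems in Han and Sofonea [2019].

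The closest earlier argument known to the author is the proof of [Kanzow et al., 2018, Theorem 4.3]. That theorem gives strong convergence of an augmented Lagrangian method for strongly convex problems, and the method includes a quadratic penalty scheme. Its proof applies the midpoint inequality of strong convexity to the *unpenalized* objective. Since the midpoints may be infeasible, their objective values are estimated by means of boundedness, an analysis of weak limit points, and weak lower semicontinuity.

In this note, the midpoint inequality is applied to the *penalized* objective, whose value at any midpoint is trivially at least its infimum. The inequality then shows that a nested family of sublevel sets shrinks to one point. Existence, feasibility, optimality, uniqueness, and strong convergence all follow from this fact, so the steps involving the weak topology are no longer needed.

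The ingredients are classical. Obtaining a Cauchy sequence from the parallelogram law is the usual proof of the projection theorem, see [Brezis, 2011, Chapter 5], where projections onto nested convex sets appear among the exercises. A related Cauchy argument based on a monotone scalar quantity is used in Crandall and Pazy [1969]. Shrinking sublevel sets underlie the well-posedness criterion of Furi and Vignoli [1970]. The monotonicity of penalized optimal values can be found in [Luenberger, 1969, Chapter 10]. The contribution of this note is only to combine these ideas into a shorter and more elementary proof.

The problem and the standing assumptions are given in Section 2, and notation is fixed in Section 3. Section 4 contains the complete convergence proof. In Section 5, which is independent of that proof, the two theorems on optimality conditions from Deng et al. [2018] are verified directly.

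## 2 Problem statement and assumptions

Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$. The problem of interest is

$$
\begin{aligned}
\tfrac12\|y-\mathbf y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2&\to\min_{y,u\in H^1(\Omega)}\\
-\nabla\cdot(\mathbf C\nabla y)+\mathbf a y&=u&&\text{on }\Omega\\
\vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf d y&=0&&\text{on }\Gamma\\
\underline{\mathbf u}\le u&\le\overline{\mathbf u}&&\text{a.e. on }\Omega.
\end{aligned}\tag{OC}
$$

The coefficients $\mathbf C$, $\mathbf a$, $\mathbf d$ are essentially bounded, and $\mathbf C$ takes symmetric values. The state equation with source $f\in L^2(\Omega)$ is read in the weak sense:

$$
\forall v\in H^1(\Omega)\colon\quad b(y,v):=\int_\Omega\big((\mathbf C\nabla y)\cdot\nabla v+\mathbf a yv\big)\,\mathrm dx+\int_\Gamma\mathbf d yv\,\mathrm ds=\int_\Omega fv\,\mathrm dx.\tag{1}
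$$

The following is assumed throughout.

**Assumption 2.1.** *Let $\lambda>0$ and $\mathbf y_{\mathrm d},\underline{\mathbf u},\overline{\mathbf u}\in L^2(\Omega)$ be given, and let*

$$U_{\mathrm{ad}}:=\{u\in H^1(\Omega)\mid\underline{\mathbf u}\le u\le\overline{\mathbf u}\text{ a.e. on }\Omega\}$$

*be nonempty. Let the state equation be well posed, i.e. (1) has a unique solution $y=\mathrm S[f]$ for each $f\in L^2(\Omega)$, and the linear operator $\mathrm S\colon L^2(\Omega)\to H^1(\Omega)$ is continuous.*

This covers the setting of Deng et al. [2018], where well-posedness is stated directly after Assumption 2.1 and is used in the convergence proof. By the Lax–Milgram lemma, it holds e.g. if $\Omega$ is a Lipschitz domain, $\mathbf C$ is uniformly elliptic, and $\mathbf a,\mathbf d$ are nonnegative and not both zero. The sign condition is not written out in Deng et al. [2018], but it appears in [Clason et al., 2019, Section 2.2]. The next example shows that well-posedness cannot simply be dropped.

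**Example 2.2.** *Take $\Omega=(0,1)$, $\mathbf C\equiv1$, $\mathbf a\equiv-\pi^2$, $\mathbf d\equiv0$, and $\underline{\mathbf u}=\overline{\mathbf u}=w$ with $w(x):=\cos(\pi x)$. Integration by parts gives $b(y,w)=0$ for all $y\in H^1(\Omega)$, whereas $\int_\Omega w^2\,\mathrm dx=\frac12$. Hence, the only admissible control has no associated state.*

## 3 Notation

The inner product of a real Hilbert space $\mathcal X$ is written $(\cdot,\cdot)_{\mathcal X}$, and $\langle\cdot,\cdot\rangle_{\mathcal X}$ is the pairing between its dual $\mathcal X^\star$ and $\mathcal X$. The parallelogram law reads

$$\forall u,v\in\mathcal X\colon\quad\|u\|_{\mathcal X}^2+\|v\|_{\mathcal X}^2-2\left\|\tfrac{u+v}2\right\|_{\mathcal X}^2=\tfrac12\|u-v\|_{\mathcal X}^2.$$

Completeness will be used in the form of *Cantor's intersection theorem*: if nonempty closed sets $K_\gamma\subset\mathcal X$, $\gamma>0$, decrease as $\gamma$ grows and their diameters tend to $0$ as $\gamma\to\infty$, then they have exactly one common point. Indeed, any points $x_n\in K_n$, $n\in\mathbb N$, form a Cauchy sequence whose limit lies in every $K_\gamma$, and two common points have distance zero.

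## 4 The penalty method

### 4.1 On the penalized objective

For $u\in H^1(\Omega)$ and $\gamma>0$, set

$$
\begin{aligned}
J(u)&:=\tfrac12\|\mathrm S[u]-\mathbf y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2,\\
Q(u)&:=\tfrac12\|\max\{0;\underline{\mathbf u}-u\}\|_{L^2(\Omega)}^2+\tfrac12\|\max\{0;u-\overline{\mathbf u}\}\|_{L^2(\Omega)}^2.
\end{aligned}
$$

After the state $y=\mathrm S[u]$ is eliminated, (OC) is the minimization of $J$ over $U_{\mathrm{ad}}$, and the penalized problem of Deng et al. [2018] is

$$F_\gamma(u):=J(u)+\gamma Q(u)\to\min_{u\in H^1(\Omega)}.\tag{OC($\gamma$)}$$

Its infimum is denoted by $m_\gamma\in[0,\infty)$.

The penalty term $Q$ is nonnegative and vanishes exactly on $U_{\mathrm{ad}}$. It is convex since $s\mapsto\max\{0;s\}^2$ is convex, and continuous since $s\mapsto\max\{0;s\}$ is Lipschitz continuous. Thus, $F_\gamma$ is the sum of $\frac\lambda2\|\cdot\|_{H^1(\Omega)}^2$ and a continuous convex functional.

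**Lemma 4.1.** *For all $\gamma>0$ and $u,v\in H^1(\Omega)$,*

$$\tfrac\lambda4\|u-v\|_{H^1(\Omega)}^2\le F_\gamma(u)+F_\gamma(v)-2m_\gamma.\tag{2}$$

*Proof.* The parallelogram law for the first summand of $F_\gamma$ and the convexity of the second give

$$\tfrac\lambda4\|u-v\|_{H^1(\Omega)}^2\le F_\gamma(u)+F_\gamma(v)-2F_\gamma\big(\tfrac{u+v}2\big),$$

and $F_\gamma(\frac{u+v}2)\ge m_\gamma$. □

**Corollary 4.2.** *For each $\gamma>0$, the functional $F_\gamma$ has exactly one minimizer $u_\gamma$.*

*Proof.* By (2), a minimizing sequence is a Cauchy sequence. Its limit is a minimizer by continuity. Again by (2), any two minimizers coincide. □

### 4.2 Convergence to the global minimizer

The main result can now be proved. Solvability of (OC) is part of its conclusion.

**Theorem 4.3.** *Under Assumption 2.1, problem (OC) has a unique optimal solution $(\bar y,\bar u)$, and*

$$\tfrac\lambda4\|u_\gamma-\bar u\|_{H^1(\Omega)}^2\le J(\bar u)-m_\gamma\to0\qquad\text{as }\gamma\to\infty.\tag{3}$$

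*In particular, for any positive penalty parameters $\gamma_k\to\infty$, the entire sequence of penalized solutions $(\mathrm S[u_{\gamma_k}],u_{\gamma_k})$ converges to $(\bar y,\bar u)$ strongly in $H^1(\Omega)\times H^1(\Omega)$.*

*Proof.* The functional $F_\gamma$ is nondecreasing in $\gamma$ and equals $J$ on the nonempty set $U_{\mathrm{ad}}$. Hence, $m_\gamma$ increases to a finite limit $m$, and $m\le J$ holds on $U_{\mathrm{ad}}$. The sets

$$K_\gamma:=\{v\in H^1(\Omega)\mid J(v)+\gamma Q(v)\le m\}$$

are closed and decrease as $\gamma$ grows, and $u_\gamma\in K_\gamma$. Choosing $u:=u_\gamma$ in (2) gives

$$\forall v\in K_\gamma\colon\quad\tfrac\lambda4\|u_\gamma-v\|_{H^1(\Omega)}^2\le m-m_\gamma.\tag{4}$$

Thus, the diameters of these sets tend to zero, and they have exactly one common point $\bar u$.

Now, $J(v)+\gamma Q(v)\le m$ holds for all $\gamma>0$ if and only if $Q(v)=0$ and $J(v)\le m$. This means

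$$\{\bar u\}=\bigcap_{\gamma>0}K_\gamma=\{v\in U_{\mathrm{ad}}\mid J(v)\le m\}.$$

Since $m\le J$ on $U_{\mathrm{ad}}$, it follows that $J(\bar u)=m$ and that $\bar u$ is the unique optimal control. Choosing $v:=\bar u$ in (4) gives (3). The states converge to $\bar y:=\mathrm S[\bar u]$ because $\mathrm S$ is continuous. □

Corollary 4.2 and Theorem 4.3 contain Propositions 2.3, 4.3, and 4.4 of Deng et al. [2018]. The sequence $\{\gamma_k\}_{k\in\mathbb N}$ need not be monotone. The cone condition on $\Omega$, which is imposed there and makes $H^1(\Omega)\hookrightarrow L^2(\Omega)$ compact, plays no role once the state equation is well posed.

**Remark 4.4.** *Inexact solutions of the penalized problems, which are allowed in Kanzow et al. [2018], need no further argument. If $F_\gamma(u)\le m_\gamma+\varepsilon$, then (2) with $v:=\bar u$ gives*

$$\tfrac\lambda4\|u-\bar u\|_{H^1(\Omega)}^2\le J(\bar u)-m_\gamma+\varepsilon.$$

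*Strong convergence therefore persists as $\gamma\to\infty$ and $\varepsilon\to0$. No rate in terms of $\gamma$ is claimed here or in (3).*

## 5 Comments on the optimality conditions

For completeness, [Deng et al., 2018, Theorems 5.2 and 5.7] are derived here without KKT-theory or constraint qualifications. The argument is the standard derivation of the variational inequality of convex minimization, and no novelty is claimed for it.

For $u\in H^1(\Omega)$, let $p:=\mathrm S[\mathrm S[u]-\mathbf y_{\mathrm d}]$ be the weak solution of the adjoint equation. For each $v\in H^1(\Omega)$, the symmetry of $b$ gives

$$(\mathrm S[u]-\mathbf y_{\mathrm d},\mathrm S[v])_{L^2(\Omega)}=b(p,\mathrm S[v])=b(\mathrm S[v],p)=(p,v)_{L^2(\Omega)}.$$

Expanding the squares in $J$ therefore yields

$$J(u+v)-J(u)=\lambda(u,v)_{H^1(\Omega)}+(p,v)_{L^2(\Omega)}+\tfrac12\|\mathrm S[v]\|_{L^2(\Omega)}^2+\tfrac\lambda2\|v\|_{H^1(\Omega)}^2.\tag{5}$$

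**Theorem 5.1.** *Under Assumption 2.1, a control $u\in U_{\mathrm{ad}}$ with adjoint state $p$ is optimal for (OC) if and only if some $\xi\in H^1(\Omega)^\star$ satisfies*

$$
\begin{aligned}
\lambda(u,v)_{H^1(\Omega)}+(p,v)_{L^2(\Omega)}+\langle\xi,v\rangle_{H^1(\Omega)}&=0&&\text{for all }v\in H^1(\Omega),\\
\langle\xi,w-u\rangle_{H^1(\Omega)}&\le0&&\text{for all }w\in U_{\mathrm{ad}}.
\end{aligned}\tag{6}
$$

*Proof.* The first line of (6) merely defines $\xi$. If the second line holds, then (5) with $v:=w-u$ shows $J(w)\ge J(u)$ for all $w\in U_{\mathrm{ad}}$. Conversely, let $u$ be optimal and $w\in U_{\mathrm{ad}}$. Since $U_{\mathrm{ad}}$ is convex, (5) is nonnegative for $v:=t(w-u)$ and $t\in(0,1]$. Dividing by $t$ and letting $t\searrow0$ gives the second line. □

**Corollary 5.2.** *In addition to Assumption 2.1, let $\underline{\mathbf u},\overline{\mathbf u}\in H^1(\Omega)$. Let $u\in U_{\mathrm{ad}}$, and let $\varphi,\psi\in H^1(\Omega)^\star$ be nonnegative on nonnegative functions and satisfy*

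$$\langle\varphi,\underline{\mathbf u}-u\rangle_{H^1(\Omega)}=\langle\psi,u-\overline{\mathbf u}\rangle_{H^1(\Omega)}=0.$$

*If $\xi:=\psi-\varphi$ solves the first line of (6), then $u$ is optimal for (OC).*

*Proof.* Every $w\in U_{\mathrm{ad}}$ satisfies

$$\langle\xi,w-u\rangle_{H^1(\Omega)}=\langle\psi,w-\overline{\mathbf u}\rangle_{H^1(\Omega)}-\langle\varphi,w-\underline{\mathbf u}\rangle_{H^1(\Omega)}\le0,$$

so Theorem 5.1 applies. □
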